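# Exact asymptotic risk for low-rank multi-response errors-in-variables regression with general measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact leading-order cost of measurement error in low-rank multi-response regression. The $d$ covariates are i.i.d. and sub-Gaussian, and each is observed through a known channel, such as additive or multiplicative noise, missingness or misclassification. The rank is proportional to $d$, the number of responses is $O(d)$, and $n/d\to\infty$, so the sample may be much smaller than the number of parameters. Outside a countable set of response noise levels, the Fisher information at a typical coefficient matrix is asymptotically that of a Gaussian error model, whose variance is given by a scalar variational problem. This yields an explicit formula for the Bayes risk under a rotation-invariant prior. The same formula is the minimax risk over a class of prior probability tending to one, and no class of non-vanishing probability has an asymptotically smaller minimax risk. Our optimal estimator is not computationally efficient. Among channels of equal reliability, Gaussian error is the most harmful, and for discrete covariates the optimal risk can jump as the noise level varies.

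**Keywords:** errors-in-variables models; low-rank matrices; minimax risk; Fisher information; cavity method; phase transitions

## 1. Introduction

Many studies record a large number of responses together with covariates that cannot be measured exactly. A basic model for one subject is

$$Y=\Theta^\top X+\sigma\epsilon, \tag{1}$$

where $\Theta\in\mathbb R^{d\times d_2}$ has rank $r$, the noise $\epsilon$ is standard Gaussian, and a surrogate $Z$ is observed in place of $X$. With clean covariates, the squared Frobenius error has order $\sigma^2r(d+d_2)/n$ [1]. The central question is how much larger it must be when only $Z$ is available.

For a single response, minimax rates with noisy or missing covariates were studied by Loh and Wainwright [2], Wang et al. [3], and Risebrow and Berrett [4]. Dang et al. [5] treated prediction under vanishing Gaussian errors. For many responses, corrected estimators were proposed in [6,7]. Li and Wu [8] stated a lower bound of order $r\max\{d,d_2\}/n$ for Gaussian covariates with additive Gaussian errors. They concluded that the errors do not raise the order of the required sample size, and suggested sub-Gaussian covariates and other error mechanisms for further study.

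These results determine risks at best up to constant factors, and in model (1) the cost of a fixed error mechanism lies entirely in the constant. Finding it is difficult because the responses themselves reveal the hidden covariates, which makes the problem a matrix factorization of growing rank. Such problems have been studied by non-rigorous methods of statistical physics [9,10]. Fixed-dimensional efficiency theory does not apply, since there may be far more parameters than observations.

In this paper we find the constant. Suppose that the pairs $(X_j,Z_j)$ are i.i.d. with a known law, $r/d\to\alpha\in(0,1)$, $d_2=O(d)$ and $n/d\to\infty$. For all but countably many $\sigma$, the optimal risk for typical $\Theta$ is

$$(1+o(1))\,\frac rn\,\big[\kappa_1d+\kappa_2(d_2-r)\big].$$

The constants are explicit. They depend on the covariate law and the error mechanism through a single number $v$, an *effective error variance*. This number can be far smaller than the variance $\mathbb E\operatorname{Var}(X_j\mid Z_j)$ that governs regression calibration [11]. To our knowledge, no exact risk formula was previously available in this setting.

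The proof has two main parts. Theorem 1 identifies the Fisher information operator. Theorem 2 shows that the resulting information bound is attained as soon as $n\gg d$.

Several ingredients come from earlier work. Lemma 2 is a version, with side information, of the replica formula for linear estimation with a *known* matrix [12,13]. We prove it by the Hamilton–Jacobi approach [14]. Lemma 3 uses the cavity method [15], and $v$ is the extrinsic variance familiar from message passing [16]. Treating nonlinear Hermite components as noise is an idea from nonlinear random matrix theory [17]. The random list in Theorem 2 is a form of channel simulation [18].

Section 2 describes the model and defines the constants. Section 3 contains the results and proofs, and Section 4 concludes.

We use the following notation. The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrices, and Hilbert–Schmidt for linear maps between matrix spaces. The operator norm is $\|\cdot\|_{\rm op}$. Constants $C$ do not depend on $n$ or $d$, and "with high probability" means with probability tending to one. For random vectors, $a\approx b$ means that $\|a-b\|/\sqrt d\to0$ in every $L^p$, $p<\infty$.

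## 2. Problem setup

We observe $n$ independent copies of $(Z,Y)$ from (1), with $\epsilon$ independent of $(X,Z)$.

**Assumption 1.** The pairs $(X_j,Z_j)$, $j\le d$, are independent copies of a pair $(\mathsf x,\mathsf z)$ with fixed law $P$. The variable $\mathsf x$ is sub-Gaussian with mean 0 and variance 1, $\mathsf z$ takes values in a standard Borel space, and
$$v_0:=\mathbb E\operatorname{Var}(\mathsf x\mid \mathsf z)\in(0,1).$$

We write $\mu(\mathsf z)=\mathbb E[\mathsf x\mid\mathsf z]$ and call $1-v_0$ the reliability.

**Assumption 2.** The noise level $\sigma>0$ is fixed, and $P$, $\sigma$ and $r$ are known. As $d\to\infty$,
$$r/d\to\alpha\in(0,1),\qquad r\le d_2=O(d),\qquad n/d\to\infty .$$

Let $\zeta\sim\mathcal N(0,1)$ be independent of $(\mathsf x,\mathsf z)$, and put
$$\operatorname{mmse}(t)=\mathbb E\operatorname{Var}(\mathsf x\mid \mathsf z,\sqrt t\,\mathsf x+\zeta),\qquad \psi(t)=\int_0^t\operatorname{mmse}(t')\,dt'.$$

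**Assumption 3.** The function
$$t\mapsto\psi(t)+\sigma^2t-\alpha\log t,\qquad t>0, \tag{2}$$
has a unique minimizer $\gamma$.

The minimum of (2) is concave in $\sigma^2$, and every minimizer is a supergradient. Hence, given $P$ and $\alpha$, Assumption 3 excludes at most countably many $\sigma$.

Define
$$e_*=\operatorname{mmse}(\gamma),\qquad \frac1v=\frac1{e_*}-\gamma . \tag{3}$$
Linear estimation of $\mathsf x-\mu(\mathsf z)$ gives $e_*\le v_0/(1+\gamma v_0)$, so $0<v\le v_0$. Stationarity in (2) gives
$$\alpha=\gamma(\sigma^2+e_*)=\sigma^2\gamma+\frac{\gamma v}{1+\gamma v}. \tag{4}$$

Let $\mathrm{MP}_\alpha$ be the Marchenko–Pastur law with mean 1 and support $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. Take independent $\lambda\sim \mathrm{MP}_\alpha$ and $\lambda'\sim(1-\alpha)\delta_0+\alpha\,\mathrm{MP}_\alpha$. With $u(\lambda)=v\sigma^2/(\sigma^2+v\lambda)$, set
$$\kappa_1=\mathbb E\left[\frac{\sigma^2+v\lambda}{1-v}\cdot\frac{1-u(\lambda)}{1+v-u(\lambda)-u(\lambda')}\right],\qquad \kappa_2=\mathbb E\left[\frac{\sigma^2}{1-u(\lambda)}\right], \tag{5}$$
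$$\mathcal R_*=\frac rn\big[\kappa_1d+\kappa_2(d_2-r)\big].$$
Since $0\le u\le v$,
$$\sigma^2+v\le\kappa_1\le\frac{\sigma^2+v}{1-v},\qquad \sigma^2\le\kappa_2\le\frac{\sigma^2}{1-v}. \tag{6}$$

"Typical" refers to the law $\pi$ of $\Theta=AO^\top$. Here $A\in\mathbb R^{d\times r}$ has i.i.d. $\mathcal N(0,1/d)$ entries, and $O\in\mathbb R^{d_2\times r}$ is an independent uniformly distributed matrix with orthonormal columns. This law is invariant under rotations on both sides. The extreme singular values of $A$ converge to $1\pm\sqrt\alpha$. For a class $\mathcal C$ of matrices, the minimax risk is
$$\mathcal M(\mathcal C)=\inf_{\hat\Theta}\sup_{\Theta\in\mathcal C}\mathbb E_\Theta\|\hat\Theta-\Theta\|^2 .$$

## 3. Main results

Assumptions 1–3 are in force unless stated otherwise. We first study a single observation
$$Y=A^\top X+\sigma\epsilon\in\mathbb R^r . \tag{7}$$
Let $\mathcal F$ be generated by $(A,Z,Y)$, and put
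$$m=\mathbb E[X\mid\mathcal F],\qquad w=X-m,\qquad g=\frac{\mathbb E[\epsilon\mid\mathcal F]}{\sigma}=\frac{A^\top w}{\sigma^2}+\frac\epsilon\sigma .$$

In all statements about (7), the noise level may be any deterministic sequence tending to $\sigma$. We suppress this in the notation. In particular, after rescaling, the statements apply when a bounded number of covariates or responses is deleted. Conditional expectations contract $L^p$ norms, so quantities such as $m_j$, $g_b$, $(Ag)_j$ and $\|w\|^2/d$ are bounded in every $L^p$. We use this without comment to upgrade convergence in probability.

Three lemmas precede the first theorem. The first is the projection principle of Diaconis and Freedman [19].

**Lemma 1.** *Suppose that $\mathbb E[\xi\mid\mathcal H]=0$, and that $\|\xi\|^2/d\to b$ and $\|\operatorname{Cov}(\xi\mid\mathcal H)\|/d\to0$ in probability. Let $\theta\sim\mathcal N(0,I/d)$ be independent of $(\xi,\mathcal H)$. Then the law of $\theta^\top\xi$ given $(\mathcal H,\theta)$ converges weakly to $\mathcal N(0,b)$, in probability.*

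**Proof.** A conditionally independent copy $\xi'$ satisfies $\mathbb E[\langle\xi,\xi'\rangle^2\mid\mathcal H]=\|\operatorname{Cov}(\xi\mid\mathcal H)\|^2$, so $\|\xi-\xi'\|^2/d\to2b$. The conditional characteristic function at $t$ has mean $\mathbb Ee^{-t^2\|\xi\|^2/2d}\to e^{-t^2b/2}$. Its mean squared modulus is $\mathbb Ee^{-t^2\|\xi-\xi'\|^2/2d}\to e^{-t^2b}$. Thus it converges in $L^2$ to $e^{-t^2b/2}$. □

**Lemma 2.** *In model (7), $\|w\|^2/d\to e_*$ and $\|\operatorname{Cov}(X\mid\mathcal F)\|/d\to0$ in probability.*

**Proof.** Give $A$ infinitely many columns, and let $W$ be an independent Brownian motion in $\mathbb R^d$. Let $\mathcal F_{r,h}$ be generated by $A$, $Z$, the first $r$ responses and $(tX+W_t)_{t\le h}$. Define
$$\phi_d(r/d,h)=\tfrac2d\, I(X;\mathcal F_{r,h}\mid A,Z),\qquad e_d(r,h)=\tfrac1d\,\mathbb E\|X-\mathbb E[X\mid\mathcal F_{r,h}]\|^2,$$
interpolating $\phi_d$ linearly in its first argument. The standard Gaussian channel identities (see [12,20]) give
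$$\partial_h\phi_d=e_d,\qquad \partial_he_d=-\tfrac1d\,\mathbb E\|\operatorname{Cov}(X\mid\mathcal F_{r,h})\|^2,\qquad \phi_d(0,h)=\psi(h). \tag{8}$$

The slope of $\phi_d$ in its first argument is $i_d(r,h)=2I(X;Y_{r+1}\mid\mathcal F_{r,h})$. It is nonincreasing in $r$, because conditioning reduces entropy. The Gaussian entropy bound gives $0\le i_d\le L(e_d)$, where $L(p)=\log(1+p/\sigma^2)$. Thus the $\phi_d$ are uniformly Lipschitz and separately concave. Pass to a subsequence along which they converge locally uniformly to some $\phi$.

In Steps 1–3, fix $a>0$ and $h\ge0$ such that $\partial_a\phi(a,h)$ exists. Let $r/d\to a$ and write $m_t=\mathbb E[X\mid\mathcal F_{r,h+t}]$.

*Step 1: stability.* Concavity gives $i_d(r,h)\to\partial_a\phi(a,h)$. For $a'>a$ it also gives
$$\liminf_d i_d(r,h+\delta)\ge\frac{\phi(a',h+\delta)-\phi(a,h+\delta)}{a'-a}.$$
Letting $\delta\downarrow0$ and then $a'\downarrow a$, we obtain
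$$\lim_{\delta\downarrow0}\limsup_d\,[i_d(r,h)-i_d(r,h+\delta)]=0.$$

The bracket is twice the expected Kullback–Leibler divergence between the conditional densities $f_\delta$ and $f_0$ of $Y_{r+1}$, given $\mathcal F_{r,h+\delta}$ and $\mathcal F_{r,h}$ respectively. Their means differ by $\theta^\top(m_\delta-m_0)$, where $\theta$ is column $r+1$ of $A$. Moreover,
$$\Big(\int y(f_\delta-f_0)\Big)^2\le\int y^2(f_\delta+f_0)\int|f_\delta-f_0| .$$
Since $\theta$ is independent of $m_\delta-m_0$, the Cauchy–Schwarz and Pinsker inequalities give
$$\lim_{\delta\downarrow0}\limsup_d\Delta_d(\delta)=0,\qquad \Delta_d(\delta):=\mathbb E\|m_\delta-m_0\|^2/d. \tag{9}$$

By (8), some $t\le\delta$ satisfies $\mathbb E\|\operatorname{Cov}(X\mid\mathcal F_{r,h+t})\|^2\le d/\delta$. The law of total covariance gives
$$\mathbb E\|\operatorname{Cov}(X\mid\mathcal F_{r,h})\|\le\sqrt{d/\delta}+d\Delta_d(\delta).$$
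By (9), the left side is $o(d)$.

*Step 2: concentration.* Put $\epsilon(x)=(Y-A^\top x)/\sigma$, using the first $r$ columns, and
$$H_h(x)=\tfrac12\|\epsilon\|^2-\tfrac12\|\epsilon(x)\|^2+\langle x-X,W_h\rangle-\tfrac h2\|x-X\|^2,\qquad F_h=-\log\int e^{H_h(x)}P(dx\mid Z).$$
The posterior of $X$ is proportional to $e^{H_h(x)}P(dx\mid Z)$. We show that $\operatorname{Var}F_h=O(d)$ by the Efron–Stein inequality. The gradient of $F_h$ in $\epsilon$ is $\mathbb E[\epsilon\mid\mathcal F_{r,h}]-\epsilon$. By the Gaussian Poincaré inequality, $\epsilon$ therefore contributes at most $r$.

Next let $\theta$ be row $j$ of $A$, and let $x^\circ$ be $x$ with $x_j$ replaced by $X_j$. Define $F_h^j$ using $H_h(x^\circ)$ in place of $H_h(x)$. It does not depend on $(X_j,Z_j,W_{h,j},\theta)$. With $t=x_j-X_j$, we have $\epsilon(x^\circ)-\epsilon(x)=t\theta/\sigma$ and
$$H_h(x)-H_h(x^\circ)=\frac{t}{2\sigma}\theta^\top\big(\epsilon(x)+\epsilon(x^\circ)\big)+tW_{h,j}-\frac{ht^2}2 .$$
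By Jensen's inequality, $F_h^j-F_h$ lies between the averages of this difference under the two Gibbs measures. Under the full measure, $(\theta,\epsilon(x))$ has the unconditional law of $(\theta,\epsilon)$. Under the other measure, $(\theta,\epsilon(x^\circ))$ has this law. Under both, $x_j$ has the law of $X_j$. Hölder's inequality gives $\mathbb E(F_h-F_h^j)^2\le C$, and the variance bound follows.

Itô's formula gives the pointwise identity [21]
$$F_{h+\delta}-F_h=\int_0^\delta\langle X-m_t,dW_{h+t}\rangle+\frac12\int_0^\delta\|X-m_t\|^2dt .$$
Hence $(d\delta)^{-1}\int_0^\delta\|X-m_t\|^2dt$ has variance $O(1/d)$ for fixed $\delta$. It differs from $\|X-m_0\|^2/d$ by at most $2\sqrt{\Delta_d(\delta)}$ in $L^1$. By (9), $\|X-m_0\|^2/d-e_d(r,h)\to0$ in probability.

*Step 3: a differential equation.* Suppose $e_d(r,h)\to e$ along a further subsequence. By Lemma 1, the centered signal in $Y_{r+1}$ has a conditional law tending to $\mathcal N(0,e)$. Lower semicontinuity of mutual information gives $\liminf i_d\ge L(e)$, while $i_d\le L(e_d)$. Therefore
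$$e_d(r,h)\to L^{-1}\big(\partial_a\phi(a,h)\big). \tag{10}$$
At interior points where $\phi$ is differentiable, concavity also gives $e_d\to\partial_h\phi$. Thus $\partial_a\phi=L(p)$ almost everywhere, where $p=\partial_h\phi\in[0,1]$.

*Step 4: its solution.* Define the convex function
$$L^*(c)=\sup_{y>-\sigma^2}\{L(y)-cy\}=\sigma^2c-1-\log(\sigma^2c).$$
We claim that
$$\phi(a,h)=\min_{c>0}\{\psi(h+ac)+aL^*(c)\}. \tag{11}$$
For fixed $c$, the derivative of $\phi$ along almost every line $t\mapsto(t,h+c(a-t))$ is $L(p)-cp\le L^*(c)$. Integration and continuity prove "$\le$".

For the converse, let $p_\delta(t,x)=[\phi(t,x+\delta)-\phi(t,x)]/\delta$. This function is Lipschitz and nonincreasing in $x$. On $[0,a]$, solve
$$x'(t)=-c(t),\qquad c(t)=\frac1{\sigma^2+p_\delta(t,x(t))},\qquad x(a)=h .$$
By monotonicity of $p_\delta$, the map $h\mapsto x(t)$ does not decrease distances. So for almost every $h$ the chain rule applies at almost every $t$, and
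$$\frac{d}{dt}\phi(t,x(t))=L(p)-cp\ge L^*(c)-2\sigma^{-2}|p-p_\delta| .$$
By Jensen's inequality, the right side of (11) exceeds $\phi(a,h)$ by at most $2\sigma^{-2}\int_0^a|p-p_\delta|(t,x(t))\,dt$. Monotonicity of $p$ gives $\int_0^\infty|p-p_\delta|(t,x)\,dx\le\delta$. Since $h\mapsto x(t)$ does not decrease distances, the integral of the excess over $h$ is at most $2a\delta/\sigma^2$. Letting $\delta\downarrow0$ proves (11).

In particular,
$$\phi(a,0)=\min_{t>0}\{\psi(t)+\sigma^2t-a\log t\}+a\log(a/\sigma^2)-a.$$
By Assumption 3 and (4), its derivative at $\alpha$ exists and equals $\log(\alpha/(\sigma^2\gamma))=L(e_*)$. Apply Steps 1 and 2 and (10) at $(\alpha,0)$. The limits do not depend on the subsequence, so the lemma follows. □

The next lemma writes $w$ and $g$ as linear functions of $X$, $\epsilon$ and one further vector. Define
$$\omega=\mathsf x-\mathbb E[\mathsf x\mid\mathsf z,\sqrt\gamma\,\mathsf x+\zeta],\qquad \nu(\mathsf x,\mathsf z,\zeta)=\omega/e_*+\sqrt\gamma\,\zeta-\mathsf x .$$
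We have $\mathbb E\omega\mathsf x=e_*$, and $\omega$ is orthogonal to $\sqrt\gamma\,\mathsf x+\zeta$. Hence
$$\mathbb E\nu=\mathbb E\nu\mathsf x=\mathbb E\nu\zeta=0. \tag{12}$$

Let $\theta_j$ be row $j$ of $A$. Deleting covariate $j$ means observing $Y-\theta_jX_j$ and discarding $(\theta_j,Z_j)$. Let $g^j$ be the analogue of $g$ in that model, and put
$$\zeta_j=\sqrt d\,\theta_j^\top g^j/\|g^j\|,\qquad \nu_j=\nu(X_j,Z_j,\zeta_j),\qquad \boldsymbol\nu=(\nu_j)_{j\le d}.$$
We interpret $0/\|0\|$ as a fixed unit vector. Then $\zeta_j$ is standard Gaussian and independent of $(X_j,Z_j)$. Finally, set
$$V=(v^{-1}I+\sigma^{-2}AA^\top)^{-1},\qquad B=(\sigma^2I+vA^\top A)^{-1},\qquad K=\sigma^{-2}VA=vAB .$$
These three matrices have uniformly bounded operator norms.

**Lemma 3.** *In model (7), $\|g\|^2/d\to\gamma$ in probability, and*
$$w\approx V(X+\boldsymbol\nu)-\sigma K\epsilon,\qquad g\approx K^\top(X+\boldsymbol\nu)+\sigma B\epsilon . \tag{13}$$

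**Proof.** Let $m^b$ be the posterior mean without response $b$, and let $y_b=Y_b-A_{\cdot b}^\top m^b$. Given $A$, $Z$ and the other responses, $y_b$ has a density $f$, and $g_b=-f'(y_b)/f(y_b)$. By Lemmas 1 and 2, $f$ is the convolution of $\mathcal N(0,\sigma^2)$ with a law tending to $\mathcal N(0,e_*)$. Both $f$ and $f'$ therefore converge locally uniformly, and
$$g_b=y_b/(\sigma^2+e_*)+o_P(1).$$

Deleting a second response $c$ changes $m^b$ by $o(d)$ in mean square, by Lemma 2 and Pythagoras' theorem. We may thus compute $y_b$ and $y_c$ with both responses deleted. It follows that $(g_b,\epsilon_b)$ and $(g_c,\epsilon_c)$ converge to independent Gaussian pairs. Exchangeability and (4) give, in probability,
$$\|g\|^2/d\to\gamma,\qquad \langle g,\epsilon\rangle/(\sigma d)\to\gamma,\qquad \|\epsilon/\sigma-g\|^2/d\to\alpha/\sigma^2-\gamma .$$
Also, $\operatorname{Cov}(\epsilon\mid\mathcal F)=\sigma^{-2}A^\top\operatorname{Cov}(X\mid\mathcal F)A$ has norm $o_P(d)$. So Lemma 1 applies to $\epsilon/\sigma-g$.

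Now delete covariate $j$, and let $\langle\cdot\rangle$ denote the average over a draw $\epsilon'$ from the resulting posterior of $\epsilon$. Put
$$\Lambda(t)=\Big\langle\exp\Big(\frac{t\,\theta_j^\top\epsilon'}{\sigma}-\frac{t^2\|\theta_j\|^2}{2\sigma^2}\Big)\Big\rangle,\qquad \Lambda_*(t)=e^{t\sqrt\gamma\zeta_j-\gamma t^2/2}.$$
With $t=x-X_j$, Bayes' formula gives
$$w_j=-\frac{\int t\Lambda(t)P(dx\mid Z_j)}{\int\Lambda(t)P(dx\mid Z_j)},\qquad (Ag)_j=\frac{\int\Lambda'(t)P(dx\mid Z_j)}{\int\Lambda(t)P(dx\mid Z_j)}. \tag{14}$$

Restrict to the high-probability event $\|\theta_j\|^2\le2\alpha$. Given $\theta_j$, the vector $\epsilon'$ is standard Gaussian, so every exponential moment of $\theta_j^\top\epsilon'$ is bounded. For fixed $t$, Lemma 1 then shows that $\Lambda(t)-\Lambda_*(t)$ and $\Lambda'(t)-\Lambda_*'(t)$ tend to zero in $L^1$.

The $L^1$ norms of $\Lambda(t),\Lambda'(t),\Lambda_*(t),\Lambda_*'(t)$ are bounded uniformly in $t$, and these random functions are independent of $(X_j,Z_j)$. By dominated convergence, we may replace $\Lambda$ by $\Lambda_*$ in each integral in (14), with error $o_P(1)$. The new denominator is positive and has a fixed law.

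The weight $\Lambda_*$ gives the scalar posterior based on $Z_j$ and $\sqrt\gamma X_j+\zeta_j$. Therefore
$$w_j=\omega(X_j,Z_j,\zeta_j)+o_P(1),\qquad (Ag)_j=\sqrt\gamma\,\zeta_j+\gamma w_j+o_P(1).$$
By (3) and exchangeability, $w/v+Ag\approx X+\boldsymbol\nu$. Substituting $g=A^\top w/\sigma^2+\epsilon/\sigma$ and solving for $w$ gives (13). □

The score for $A$ in (7) and its Fisher information operator are
$$T=\sigma^{-1}\mathbb E[X\epsilon^\top\mid\mathcal F],\qquad \mathcal I_A[H]=\mathbb E[T\langle T,H\rangle\mid A].$$
They satisfy $\mathbb E[T\mid A]=0$ and $\|\mathcal I_A\|_{\rm op}\le\sigma^{-2}$.

For comparison, consider Gaussian covariates with additive Gaussian error of reliability $1-v$. Then $Y$ given $Z$ is Gaussian with covariance $B^{-1}$. The usual formula for Gaussian families gives the Fisher information
$$\mathcal J_A[H]=(1-v)HB+v^2AB(A^\top H+H^\top A)B=(I-V)HB+KH^\top K . \tag{15}$$
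Let $\Pi_A$ be the projection onto the column space of $A$, and let $\Omega_A=\Pi_A(I-V)^{-1}$.

**Theorem 1 (Gaussian equivalence).** *Under Assumptions 1–3,*
$$\mathbb E\|\mathcal I_A-\mathcal J_A\|^2=o(d^2),\qquad \mathbb E\big\|\mathbb E[mX^\top\mid A]-(I-V)\big\|^2=o(d).$$
*Moreover, $\|\mathcal J_A^{-1}\|_{\rm op}\le(\sigma^2+v\|A\|_{\rm op}^2)/(1-v)$, and in probability*
$$\frac{\operatorname{tr}\mathcal J_A^{-1}}{dr}\to\kappa_1,\qquad \frac{\sigma^2\operatorname{tr}\Omega_A}{r}\to\kappa_2 .$$

**Proof.** For a random matrix $M$, define the linear map $\mathcal L(M):H\mapsto\mathbb E[M\,(X^\top H\epsilon)\mid A]$. Given $A$, the variables $X_l\epsilon_c$ are orthonormal. Bessel's inequality gives
$$\|\mathcal L(M)\|^2\le\mathbb E[\|M\|^2\mid A]. \tag{16}$$
We have $\mathcal I_A=\mathcal L(T)/\sigma$ and $T-mg^\top=-\operatorname{Cov}(X\mid\mathcal F)A/\sigma^2$. By Lemmas 2 and 3 and (16), we may replace $T$ by
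$$\big((I-V)X+\sigma K\epsilon-V\boldsymbol\nu\big)\big(K^\top X+\sigma B\epsilon+K^\top\boldsymbol\nu\big)^\top .$$
Now $\mathcal L(X\epsilon^\top)[H]=H$, $\mathcal L(\epsilon X^\top)[H]=H^\top$, and $\mathcal L(XX^\top)$ and $\mathcal L(\epsilon\epsilon^\top)$ vanish. The terms without $\boldsymbol\nu$ therefore give exactly (15).

It remains to show that, for $j\ne k$ and any $b$, each of
$$\mathbb E[\nu_jX\mid A],\qquad\mathcal L(\nu_j\epsilon_b),\qquad\mathcal L(\nu_jX_k),\qquad\mathcal L(\nu_j\nu_k) \tag{17}$$
has mean squared norm $o(1)$. Indeed, the terms with $j=k$ contribute $O(d)$ in total by (16). Summing over the indices then proves the first assertion. The second follows in the same way from (13), the first item of (17), and Bessel's inequality for the $X_l$.

Delete covariates $j,k$ and response $b$. Let $g^0$ be the resulting analogue of $g$, with $g_b^0=0$. Deleting a covariate amounts to conditioning on more information, and deleting a response to conditioning on less. Two applications of Pythagoras' theorem and Lemma 3 give $g^j\approx g^0$, and likewise $g^k\approx g^0$.

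The row $\theta_j$ is independent of $(g^j,g^0)$, and $\nu$ is continuous in its last argument. By (16), we may therefore compute $\zeta_j$, and likewise $\zeta_k$, from $g^0$. We may also insert the factor $\chi=\mathbf 1\{\|g^0\|^2\ge\gamma d/2\}$.

Let primes denote a second, independent observation with the same $A$. Let $\rho$ be the cosine of the angle between $g^0$ and $g^{0\prime}$. The inner product $\sigma^2\langle g^0,g^{0\prime}\rangle$ is a conditional expectation of $\langle\epsilon,\epsilon'\rangle$. Hence $\chi\chi'\rho$ is $O(d^{-1/2})$ in every $L^p$.

Suppose that $f,\tilde f\in L^2(\mathcal N(0,1))$ have no Hermite components below degrees $p,\tilde p$ respectively, and that $\xi$ is a function of $(X,\epsilon)$. Integrating first over the independent rows $\theta_j,\theta_k$ gives
$$\mathbb E\big\|\mathbb E[\chi f(\zeta_j)\tilde f(\zeta_k)\xi\mid A]\big\|^2\le C\,\mathbb E\big[\chi\chi'|\rho|^{p+\tilde p}|\langle\xi,\xi'\rangle|\big]\le Cd^{-(p+\tilde p)/2}\big(\mathbb E\langle\xi,\xi'\rangle^2\big)^{1/2}. \tag{18}$$

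By (12), $f_0(\zeta)=\mathbb E[\nu\mid\zeta]$ has no components below degree 2, and $f_1(\zeta)=\mathbb E[\nu\mathsf x\mid\zeta]$ has none below degree 1. We expand (17) in the variables $X_l$ or $X_l\epsilon_c$, and use that $g^0$ does not involve $(X_j,Z_j)$, $(X_k,Z_k)$ or $\epsilon_b$. The coefficients that can be nonzero are listed below.

| Term | Indices | Functions | $\xi$ | Bound from (18) |
|---|---|---|---|---|
| $\nu_j$, or $\nu_j\epsilon_b$ with $c=b$ | $l=j$ | $f_1,\ 1$ | $1$ | $Cd^{-1/2}$ |
| $\nu_j$, or $\nu_j\epsilon_b$ with $c=b$ | $l\ne j$ | $f_0,\ 1$ | $(X_l)_{l\ne j}$ | $Cd^{-1/2}$ |
| $\nu_jX_k$ | $l=k$ | $f_0,\ 1$ | $\epsilon$ | $Cd^{-1/2}$ |
| $\nu_j\nu_k$ | $l\in\{j,k\}$ | $f_1,\ f_0$ | $\epsilon$ | $Cd^{-1}$ |
| $\nu_j\nu_k$ | $l\notin\{j,k\}$ | $f_0,\ f_0$ | $(X_l\epsilon_c)_{l\ne j,k}$ | $Cd^{-1}$ |

This proves the claim about (17).

Finally, work in the singular bases of $A$. Let $\lambda_i$ be the eigenvalues of $AA^\top$ in decreasing order, and let $b_i=(\sigma^2+v\lambda_i)^{-1}$. For $i\ne j$ with $i,j\le r$, the operator $\mathcal J_A$ acts on $(H_{ij},H_{ji})$ by
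$$(1-v)\begin{pmatrix}b_j&0\\0&b_i\end{pmatrix}+v^2b_ib_j\begin{pmatrix}\lambda_i&\sqrt{\lambda_i\lambda_j}\\ \sqrt{\lambda_i\lambda_j}&\lambda_j\end{pmatrix}.$$
It multiplies $H_{ij}$ by $(1-v)b_j$ when $i>r$, and by at least this number when $i=j$. This gives the operator norm bound.

Since $v^2\lambda_ib_i=v-u(\lambda_i)$, the diagonal entry of $\mathcal J_A^{-1}$ at $(i,j)$, $i\neq j$, is
$$\frac{\sigma^2+v\lambda_j}{1-v}\cdot\frac{1-u(\lambda_j)}{1+v-u(\lambda_j)-u(\lambda_i)} .$$
The nonzero eigenvalues of $\Omega_A$ are $1/(1-u(\lambda_j))$, $j\le r$. The Marchenko–Pastur theorem gives both limits. □

An estimator cannot evaluate the score at the true $A$. The next lemma shows that a noisy version of $A$ is enough. Let $\eta\to0$, put $s^2=\eta/d$, and define
$$\bar A=(1-\eta)A+\sqrt{1-\eta}\,sG', \tag{19}$$
where $G'$ is an independent standard Gaussian matrix. Then $A=\bar A+sG$, where $G$ is standard Gaussian and independent of $\bar A$. Since $\|sG\|_{\rm op}\to0$ in every $L^p$, the resolvent identity shows that $\|\mathcal J_A-\mathcal J_{\bar A}\|_{\rm op}\to0$ in $L^2$. The same holds for $V$. In model (7), put
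$$\bar m=\mathbb E[X\mid\bar A,Z,Y],\qquad\bar g=(Y-\bar A^\top\bar m)/\sigma^2,\qquad\bar T=\bar m\bar g^\top-\mathbb E[\bar m\bar g^\top\mid\bar A].$$

**Lemma 4.** *We have $\bar m\approx m$, $\mathbb E\|\bar T-T\|^2=o(d^2)$, and*
$$\mathbb E\big\|\mathbb E[\bar T\mid A,\bar A]-\mathcal J_{\bar A}[A-\bar A]\big\|^2=o(s^2d^2). \tag{20}$$

**Proof.** Write $Y=\bar A^\top X+\sigma_X\xi$, where $\sigma_X^2=\sigma^2+\eta\|X\|^2/d$. The vector $\xi$ is standard Gaussian and independent of $(\bar A,X,Z)$. Replacing $\sigma_X^2$ by $\sigma^2+\eta$ changes the law of $(\bar A,X,Z,Y)$ in total variation by at most
$$C\eta\sqrt r\,\mathbb E\big|\|X\|^2/d-1\big|=O(\eta).$$
After division by $\sqrt{1-\eta}$, the modified model has the form (7). By Lemma 2, its posterior mean has normalized squared error tending to $e_*$ in probability, and this remains true under the original law.

Projecting that estimate onto the ball of radius $2\sqrt d$ shows that $\limsup\mathbb E\|X-\bar m\|^2/d\le e_*$. Pythagoras' theorem now gives $\bar m\approx m$, and hence $\bar g\approx g$. Since $\mathbb E\|T-mg^\top\|^2=o(d^2)$ and $\mathbb E[T\mid\bar A]=0$, the second assertion follows.

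Given $\bar A$, expand $\mathbb E[\bar T\mid\bar A,G]$ in Hermite polynomials of $G$. The constant term is zero. The linear term is $\mathcal D[sG]$, where
$$\mathcal D[H]=s^{-1}\mathbb E[\bar T\langle G,H\rangle\mid\bar A]=\sigma^{-1}\mathbb E[\bar T\,(X^\top H\epsilon)\mid\bar A].$$
The second equality holds because, given $(\bar A,X,Z)$, the centered Gaussian variable $X^\top H\epsilon/\sigma-\langle G,H\rangle/s$ is independent of $Y$. Bessel's inequality and Theorem 1 give $\mathbb E\|\mathcal D-\mathcal J_{\bar A}\|^2=o(d^2)$. The linear term therefore contributes $o(s^2d^2)$ to (20).

For the higher terms, expand $\bar T=\sum_p\bar T_p$ in Hermite polynomials of $\xi$, given $(\bar A,X,Z)$. Then $\mathbb E[\bar T_p\mid\bar A,G]$ is the term of degree $p$ in $G$. Take two observations that share $(\bar A,G)$. Given $X$ and $X'$, their vectors $\xi,\xi'$ have coordinatewise correlation
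$$\rho=s^2\langle X,X'\rangle/(\sigma_X\sigma_{X'}).$$
Put $f^2=\mathbb E[\|\bar T\|^2\mid\bar A,X,Z]$, and define $f'$ likewise for the second observation. Mehler's formula and two applications of the Cauchy–Schwarz inequality give
$$\sum_{p\ge2}\mathbb E\big\|\mathbb E[\bar T_p\mid\bar A,G]\big\|^2\le\mathbb E[\rho^2ff']\le(\mathbb E\rho^4)^{1/2}\,\mathbb E\|\bar T\|^2\le Cs^4d^3=C\eta s^2d^2 .$$
This proves (20). □

The last lemma provides a pilot estimator and a rule for choosing among many candidates. From $k\ge d$ observations of (1), form the unbiased estimator
$$\tilde\Theta=\frac1{k(1-v_0)}\sum_{i=1}^k\mu(Z_i)Y_i^\top, \tag{21}$$
where $\mu$ acts coordinatewise. From here on, $i$ indexes observations.

**Lemma 5.** *Fix $\Theta$ and let $c_\Theta=1+\|\Theta\|_{\rm op}$.*

*(a) With probability at least $1-2e^{-d}$, $\|\tilde\Theta-\Theta\|_{\rm op}\le Cc_\Theta\sqrt{d/k}$. The same bound holds in $L^4$.*

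*(b) Among fixed matrices $\Theta_1,\dots,\Theta_N$, let $\hat\Theta$ be the closest to $\tilde\Theta$. Then*
$$\|\hat\Theta-\Theta\|\le\min_l\|\Theta_l-\Theta\|+2S,\qquad\text{where}\quad\mathbb ES^2\le Cc_\Theta^2(d+\log N)/k .$$

**Proof.** Put $\Xi=\tilde\Theta-\Theta$. For fixed $H$, with probability at least $1-2e^{-t}$,
$$|\langle\Xi,H\rangle|\le Cc_\Theta\big(\|H\|\sqrt{t/k}+\|H\|_{\rm op}\,t/k\big). \tag{22}$$
This is the Hanson–Wright bound. The proof in [22] allows the dependence within each pair $(\mu(Z_{ij}),X_{ij})$: Bernstein's inequality handles the diagonal terms, and decoupling reduces the others to a bilinear form in independent sub-Gaussian variables. Part (a) follows by applying (22) to rank-one matrices from nets of the two unit spheres.

For (b), let $S=\max_l|\langle\Xi,H_l\rangle|$, where $H_l$ is $\Theta_l-\Theta$ normalized to have norm one (or zero if $\Theta_l=\Theta$). The definition of $\hat\Theta$ gives
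$$\|\hat\Theta-\Theta\|^2-\|\Theta_l-\Theta\|^2\le2S\big(\|\hat\Theta-\Theta\|+\|\Theta_l-\Theta\|\big),$$
which implies the first inequality.

Put $\ell=d+\log N$, and split each $H_l$ into its $\lceil\ell/d\rceil$ leading singular components and a remainder. The leading part contributes at most $\sqrt{2\ell/d}\,\|\Xi\|_{\rm op}$ to $S$. The remainder has operator norm at most $\sqrt{d/\ell}$. By (22) and a union bound, the remainders contribute at most $Cc_\Theta(\sqrt{\ell/k}+\sqrt{d\ell}/k)$ in $L^2$. Since $k\ge d$, the claim follows. □

**Theorem 2 (exact risk).** *Under Assumptions 1–3, the following hold.*

*(a) The Bayes risk under $\pi$ is $(1+o(1))\mathcal R_*$.*

*(b) There are classes $\mathcal G_d$ with $\pi(\mathcal G_d)\to1$ and $\mathcal M(\mathcal G_d)=(1+o(1))\mathcal R_*$.*

*(c) Any measurable classes $\mathcal C_d$ with $\liminf\pi(\mathcal C_d)>0$ satisfy $\mathcal M(\mathcal C_d)\ge(1-o(1))\mathcal R_*$.*

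**Proof.** Draw $\Theta=AO^\top$ from $\pi$. Fix a small $\tau>0$ and put $s^2=1/(\tau^4n)$, so that $\eta=ds^2\to0$. Constants below do not depend on $\tau$. Note that $\mathcal R_*$ has order $d^2/n$.

Steps 1–3 construct an estimator with
$$\mathbb E\big(\|\hat\Theta-\Theta\|^2/\mathcal R_*-1\big)_+\to0. \tag{23}$$
Split the data into a pilot sample and a selection sample, each of size $k=\lfloor\tau n\rfloor$, and a main sample of size $n'=n-2k$.

*Step 1: a preliminary frame.* Compute $\tilde\Theta$ from the pilot sample. Let $\bar O$ be a uniformly random orthonormal basis of its leading $r$-dimensional right singular space. Complete it to an orthogonal matrix $[\bar O,\bar O_\perp]$. Lemma 5(a) and Wedin's theorem give $\|O^\top\bar O_\perp\|_{\rm op}\le C\sqrt{d/k}$ with high probability.

The orthogonal polar factor $R$ of $O^\top\bar O$ is Haar distributed given $(A,O)$. Replacing $(A,O)$ by $(AR,OR)$ changes neither $\Theta$ nor the law of $A$. After this replacement, put $\Gamma=O^\top\bar O_\perp$. With high probability,
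$$\|\Theta\bar O-A\|_{\rm op}\le Cd/k,\qquad\Theta\bar O_\perp=A\Gamma,\qquad\|\Gamma\|_{\rm op}\le C\sqrt{d/k}. \tag{24}$$

*Step 2: estimation from ideal inputs.* Suppose for now that we are given $\bar A$ from (19) and, for the main sample,
$$Y_i^*=A^\top X_i+\sigma\bar O^\top\epsilon_i+\varsigma\xi_i,\qquad\varsigma=(d/n)^{1/4}, \tag{25}$$
where the $\xi_i$ are new standard Gaussian vectors. The observations $(Z_i,Y_i^*)$ follow (7) with a noise level tending to $\sigma$. Compute $\bar m_i$ and $\bar T_i$ from them, and set
$$\hat A=\bar A+\mathcal J_{\bar A}^{-1}\Big[\frac1{n'}\sum_i\bar T_i\Big],\qquad \hat D=\Omega_{\bar A}\,\frac1{n'}\sum_i\bar m_iY_i^\top\bar O_\perp,\qquad \check\Theta=\hat A\bar O^\top+\hat D\bar O_\perp^\top . \tag{26}$$

By Lemma 4 and independence of the observations given $(A,\bar A)$,
$$\Big\|\hat A-A-\frac1{n'}\sum_i\mathcal J_{\bar A}^{-1}[T_i]\Big\|^2=o_P(d^2/n).$$
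Given $(A,\bar A)$, the summands are i.i.d. and centered. Their covariance $\mathcal J_{\bar A}^{-1}\mathcal I_A\mathcal J_{\bar A}^{-1}$ has operator norm $O_P(1)$, and its trace is $(\kappa_1+o_P(1))dr$ by Theorem 1. The squared norm of their average has conditional variance $O_P(d^4/n^3+d^2/n^2)$. Together with (24), this gives
$$\|\hat A-\Theta\bar O\|^2=\kappa_1dr/n'+o_P(d^2/n). \tag{27}$$

Next, with $\hat M=n'^{-1}\sum_i\bar m_iX_i^\top$,
$$\hat D-A\Gamma=(\Omega_{\bar A}\hat M-I)A\Gamma+\frac\sigma{n'}\sum_i\Omega_{\bar A}\bar m_i\,\epsilon_i^\top\bar O_\perp .$$
The sampling variance of $\hat M$ is $O(d^2/n)=o(d)$. Lemma 4, Bessel's inequality and Theorem 1 therefore give $\|\hat M-(I-V)\|^2=o_P(d)$. Also $\|(\Pi_{\bar A}-I)A\|^2\le\|sG\|^2=o_P(d)$. By (24), the first term has squared norm $o_P(d^2/n)$.

Given everything except the vectors $\bar O_\perp^\top\epsilon_i$, the second term has $d_2-r$ i.i.d. centered Gaussian columns. Since $\mathbb E[mm^\top\mid A]=\mathbb E[mX^\top\mid A]$, Theorem 1 shows that each column has conditional mean squared norm
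$$\frac{\sigma^2}{n'^2}\sum_i\|\Omega_{\bar A}\bar m_i\|^2=(\kappa_2+o_P(1))\frac r{n'} .$$
The total squared norm has conditional standard deviation $O_P(d^{3/2}/n)$. Combining this with (27), we find that with high probability
$$\|\check\Theta-\Theta\|^2\le(1+4\tau)\mathcal R_* . \tag{28}$$

*Step 3: simulating the ideal inputs.* Replace (19) and (25) by the observable inputs
$$(1-\eta)\tilde\Theta\bar O+\sqrt{1-\eta}\,sG',\qquad\bar O^\top Y_i+\varsigma\xi_i .$$
Condition on everything except $G'$ and the $\xi_i$. The ideal and observable inputs are then Gaussian with the same covariance. By Lemma 5(a) and (24), their squared Mahalanobis distance satisfies, with high probability,
$$\Delta^2\le\frac{\|\tilde\Theta\bar O-A\|^2}{s^2}+\frac1{\varsigma^2}\sum_i\|(\Theta\bar O-A)^\top X_i\|^2\le C_0\tau^3d^2 .$$
Here the second term is $O_P(nd(d/k)^2/\varsigma^2)=o_P(d^2)$.

By the Cauchy–Schwarz inequality, an event of probability $p$ under one of these Gaussian laws has probability at least $p^2e^{-\Delta^2}$ under the other. With high probability, the conditional probability of (28) for ideal inputs is at least $1/2$. For observable inputs it is then at least $\frac14e^{-C_0\tau^3d^2}$.

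Draw $N=\lceil e^{2C_0\tau^3d^2}\rceil$ independent observable inputs and compute (26) for each. With high probability, at least one result satisfies (28). Add $\tilde\Theta$ to this list, and choose $\hat\Theta$ by Lemma 5(b) using the selection sample. The selection cost satisfies $\mathbb ES^2\le C\tau^2d^2/n$ for large $d$.

The best loss in the list is at most $\|\tilde\Theta-\Theta\|^2$. For fixed $\tau$, its ratio to $\mathcal R_*$ is thus bounded in $L^2$, so the exceptional events contribute $o(\mathcal R_*)$. The limit superior of the left side of (23) is therefore at most $C\tau$. Letting $\tau\downarrow0$ sufficiently slowly gives (23). By convexity, averaging over the auxiliary randomness gives a nonrandomized estimator that also satisfies (23).

*Step 4: the lower bound for the first term.* Return to the original $(A,O)$, and complete $O$ to a Haar orthogonal matrix $Q=[O,O_\perp]$. Let $\hat\Theta$ now be the posterior mean. Then
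$$\|\hat\Theta-\Theta\|^2=\|\hat\Theta O-A\|^2+\|\hat\Theta O_\perp\|^2 .$$
We bound both terms by the van Trees method [23].

Condition on $Q$ and on $\bar A$ from (19). The pairs $(Z_i,O^\top Y_i)$ follow (7). Let $T_i$ be their scores, and put $S_1=\sum_iT_i-G/s$. Given also all $(X_i,Z_i)$, the centered Gaussian variable
$$\sigma^{-1}\sum_iX_i^\top HO^\top\epsilon_i-\langle G,H\rangle/s$$
is independent of the responses. Its conditional mean given the data and $(A,\bar A,Q)$ is $\langle S_1,H\rangle$. It follows that
$$\mathbb E[(\hat\Theta O-A)\langle S_1,H\rangle\mid\bar A,Q]=H,\qquad\operatorname{Cov}(S_1\mid\bar A,Q)=n\big(\mathbb E[\mathcal I_A\mid\bar A]+\tau^4\,\mathrm{Id}\big).$$
Apply the Cauchy–Schwarz inequality to $\hat\Theta O-A$ and $\mathcal J_{\bar A}^{-1}[S_1]$. By Theorem 1,
$$\mathbb E[\|\hat\Theta O-A\|^2\mid\bar A,Q]\ge\frac{(\operatorname{tr}\mathcal J_{\bar A}^{-1})^2}{n\operatorname{tr}\big(\mathcal J_{\bar A}^{-2}(\mathbb E[\mathcal I_A\mid\bar A]+\tau^4\,\mathrm{Id})\big)}\ge(1-C\tau^4-o_P(1))\frac{\kappa_1dr}n .$$

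*Step 5: the lower bound for the second term.* Suppose $d_2>r$, and put $A_1=\mathbb E[\hat\Theta O\mid A]$. By (23), the Bayes risk is $O(d^2/n)$, so $\mathbb E\|A_1-A\|^2=o(d)$.

For $U\in\mathbb R^{r\times(d_2-r)}$, rotate $Q$ in the direction $\dot O=O_\perp U^\top$, $\dot O_\perp=-OU$. The score in this direction is $\langle U,A^\top S_2\rangle$, where
$$S_2=\sigma^{-1}\sum_im_i\epsilon_i^\top O_\perp .$$
Haar measure is invariant under this rotation. Integration by parts over $Q$, for fixed data, therefore gives
$$\mathbb E[\hat\Theta O_\perp\langle U,A^\top S_2\rangle\mid A]=A_1U,\qquad\text{and hence}\qquad \mathbb E[\hat\Theta O_\perp S_2^\top A\mid A]=(d_2-r)A_1 .$$
Write $\Omega_A=AA^+\Omega_A$, where the pseudoinverse satisfies $\|A^+\|_{\rm op}=O_P(1)$. Using Theorem 1, we obtain
$$\mathbb E[\langle\hat\Theta O_\perp,\Omega_AS_2\rangle\mid A]=(d_2-r)\big(\operatorname{tr}\Omega_A+o_P(d)\big),$$
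$$\mathbb E[\|\Omega_AS_2\|^2\mid A]=n\sigma^{-2}(d_2-r)\big(\operatorname{tr}\Omega_A+o_P(d)\big).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[\|\hat\Theta O_\perp\|^2\mid A]\ge(\kappa_2-o_P(1))\,r(d_2-r)/n.$$
Take expectations in Steps 4 and 5, using that the losses are nonnegative, and let $\tau\downarrow0$. Together with (23), this proves (a).

*Step 6: minimax statements.* Suppose (c) fails. Then, along a subsequence and for some $c>0$, an estimator has risk at most $(1-c)\mathcal R_*$ on a class of probability at least $c$. Use Lemma 5(b), with $d+\lceil n/\sqrt d\rceil=o(n)$ additional observations, to choose between it and the estimator in (23). The selection cost is $o(\mathcal R_*)$, so the resulting Bayes risk is at most $(1-c^2+o(1))\mathcal R_*$. This contradicts (a) for the enlarged sample.

Finally, (23) and Markov's inequality give classes $\mathcal G_d$ with $\pi(\mathcal G_d)\to1$ on which the risk is uniformly at most $(1+o(1))\mathcal R_*$. Together with (c), this proves (b). □

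The formula allows error mechanisms to be compared directly. In parts (ii) and (iii) below, $\sigma$ varies over the values satisfying Assumption 3.

**Corollary 1.** *Fix $\alpha\in(0,1)$.*

*(i) For fixed $\sigma$, both $\kappa_1$ and $\kappa_2$ are strictly increasing in $v$. Moreover, $v=v_0$ if and only if $\mathsf x-\mu(\mathsf z)$ is Gaussian and independent of $\mathsf z$. Every other law of the same reliability has strictly smaller constants.*

*(ii) Suppose $t\operatorname{mmse}(t)\to\beta<\alpha$ as $t\to\infty$. Then, as $\sigma\to0$,*
$$\frac{\kappa_1}{\sigma^2}\to1+\frac{\beta}{(1-\beta)(\alpha-\beta)},\qquad\frac{\kappa_2}{\sigma^2}\to1 .$$

*(iii) If in addition $\alpha<\sup_tt\operatorname{mmse}(t)$, then $\kappa_1$ has a jump at some positive value of $\sigma$.*

**Proof.** (i) The claim for $\kappa_2$ follows from (5). Increasing $v$ in the Gaussian comparison model amounts to adding noise to the surrogate, which decreases $\mathcal J_A$. So $\kappa_1$ is nondecreasing. It is analytic in $v\in(0,1)$ and nonconstant by (6), hence strictly increasing.

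The equality $v=v_0$ holds exactly when the linear estimate used after (3) is the posterior mean. By Tweedie's formula, this means that $\sqrt\gamma(\mathsf x-\mu(\mathsf z))+\zeta$ is $\mathcal N(0,1+\gamma v_0)$ given $\mathsf z$. Dividing characteristic functions gives the stated condition.

(ii) We have $\psi(t)=(\beta+o(1))\log t$, so $\psi(t)-\alpha\log t\to-\infty$. Hence $\gamma\to\infty$ as $\sigma\to0$. By (3) and (4), $\gamma v\to\beta/(1-\beta)$ and $\gamma\sigma^2\to\alpha-\beta$. Now apply (6).

(iii) If (2) had a unique minimizer for every $\sigma$, that minimizer would be continuous in $\sigma$ and would range over $(0,\infty)$. Then (4) would give $t\operatorname{mmse}(t)<\alpha$ for all $t$, contrary to the hypothesis. So some $\sigma$ has more than one minimizer. By concavity of the minimum in $\sigma^2$, the smallest and largest minimizers are the one-sided limits of $\gamma$. They give different values of $v$ by (4), and different values of $\kappa_1$ by (i). □

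**Remark 1.** (i) For the Gaussian error model of [8], normalized so that $\sigma_x=1$, we have $v=v_0=\sigma_w^2/(1+\sigma_w^2)$. In the regime of Assumption 2, Theorem 2 confirms the order $r\max\{d,d_2\}/n$. It also shows that the errors do cost samples: the clean constant $\sigma^2$ is replaced by $\kappa_1\ge\sigma^2+v_0$, and the ratio is unbounded as $\sigma\to0$.

(ii) Let Gaussian covariates be missing independently with probability $\beta$. Then $\operatorname{mmse}(t)=\beta/(1+t)$, Assumption 3 always holds, and
$$\sigma^2\gamma+\frac{\beta\gamma}{1+\gamma}=\alpha,\qquad v=\frac{\beta}{1+(1-\beta)\gamma}.$$
For $\beta=0.2$, $\alpha=0.3$ and $\sigma^2=0.01$, the bounds (6) give $0.029<\kappa_1<0.031$. Additive Gaussian error of the same reliability has $\kappa_1\ge0.21$.

(iii) The limit $\beta$ in Corollary 1 is the conditional MMSE dimension of Wu and Verdú [24]. It is zero when $\mathsf x$ takes finitely many values. For misclassified covariates, the constants therefore approach the clean value $\sigma^2$ in ratio as $\sigma\to0$, and a jump occurs for every sufficiently small $\alpha$. Related transitions for recovering a signal through a known matrix appear in [25].

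## 4. Conclusion

We have determined the exact leading-order risk of low-rank multi-response errors-in-variables regression, for typical coefficient matrices of proportional rank and $n\gg d$. For i.i.d. sub-Gaussian covariates with a known measurement channel, and outside countably many noise levels, this risk equals that of a Gaussian error model with the effective variance (3).

The theorems do not cover correlated covariates, an unknown channel, ranks $r=o(d)$, bounded $n/d$, or the worst case over all matrices of a given rank. Our estimator uses exact posterior means and an exponentially long list. It remains open when the same constant can be attained in polynomial time.
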